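# A Short Proof of the Approximation Bounds for the Submodular Maximum Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit two guarantees of Jawaid and Smith for the maximum traveling salesman problem with a monotone submodular reward of curvature $\kappa$: a factor $\frac{1}{2+\kappa}$ for the greedy tour, and a factor $\max\{\frac{2}{3(2+\kappa)},\frac23(1-\kappa)\}$ for a tour built from a 2-matching. We prove both from the definitions, without the theory of $p$-systems. The proof orients an optimal tour and keeps each of its edges for as long as the tail has no greedy edge and the head has at most one. Every kept edge is available to the algorithm, and each step loses at most two of them, so one telescoping sum gives the greedy bound. We also recover the bounds for directed graphs and for $p$-systems, and show that the factor $\frac1{2+\kappa}$ is tight.

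## I. Introduction

The max-TSP asks for a Hamiltonian cycle of largest reward in a complete graph. For additive rewards, the greedy tour collects half of the optimum [1], [2], and opening the cycles of a best 2-matching collects two thirds [1]. A more elaborate algorithm reaches $\frac45$ [3].

When a mobile sensor patrols a region, different edges may observe the same ground, and the reward becomes submodular. Jawaid and Smith [4] analyzed the greedy and 2-matching algorithms in this setting. Their main result is that, with $O(|V|^3)$ oracle calls, these algorithms achieve the factors $\frac1{2+\kappa}$ and $\max\{\frac{2}{3(2+\kappa)},\frac23(1-\kappa)\}$, respectively.

Their proof passes through a general $\frac1{p+\kappa}$ bound for $p$-systems. That bound combines a curvature estimate in the style of Conforti and Cornuéjols [5] with a partition of the optimum, taken from the proof in [6] of the $\frac1{p+1}$ bound of [7]. It is applied to tours through Jenkyns' theorem that they form a 2-system [2], and to 2-matchings through Mestre's theorem that they are 2-extendible [8]. The count needed for tours can be done briefly; see [9, App. C.3] for path covers. However, it only limits the *total* number of optimal edges blocked in the first $t$ steps. One must still use the decrease of the greedy gains, and move charges between steps by a partition or by summation by parts.

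A more direct method turns the optimum into the greedy solution one step at a time. Such hybrid arguments are used for $p$-extendible systems by Mestre [8] and by Feldman and Izsak [10]. Feldman, Harshaw and Karbasi [11, Prop. 4] similarly follow a shrinking set of optimal elements that can still be added. Extendibility gives the wrong constant for tours, since inserting one edge can force three others out.

*Contributions:* We give an explicit rule under which the hybrid argument drops at most two edges at *every* step. The rule looks only at degrees, and it serves tours and 2-matchings at once. The resulting proof (Lemma II.1 and Theorem IV.1) needs neither structural theorem, no counting over components, no ordering of the gains, and no partition or summation by parts. Edges shared by the greedy and optimal solutions need no separate treatment.

The closest precedent we know for the rule is in Behnezhad, Roghani, Rubinstein and Saberi [12, Sec. 4]. They give each vertex two ports, and bound an unweighted path cover using the fact that the endpoint degrees of each edge sum to at least two. Orienting the optimum turns this kind of degree condition into a step-by-step charge. The other two steps of the 2-matching analysis, linear relaxation and cycle breaking, are those of [4]. We prove them again in condensed form.

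*Organization:* Section II fixes notation and proves the hybrid inequality, and Section III states the problem. Sections IV and V prove the two guarantees. The remaining sections are not needed for them: Section VI treats directed graphs and $p$-systems, and Section VII gives a tight example.

## II. Preliminaries

### A. Independence Systems

An **independence system** is a nonempty family $\mathcal F$ of subsets of a finite set $E$ that is closed under taking subsets. Its members are called independent. An element $e$ is **addable** to $A\in\mathcal F$ if $e\notin A$ and $A\cup\{e\}\in\mathcal F$.

### B. Submodularity

Throughout, $w:2^E\to\mathbb R_{\ge0}$ is monotone non-decreasing and **submodular**, meaning that
$$w(A)+w(B)\ge w(A\cup B)+w(A\cap B)\qquad\text{for all }A,B\subseteq E.$$
It is accessed through a value oracle. Write $w(e)=w(\{e\})$ and $\Delta_A(e)=w(A\cup\{e\})-w(A)$. The gain $\Delta_A(e)$ does not increase as $A$ grows, and it is at most $w(e)$. As in [4], $w$ has **curvature** $\kappa\in[0,1]$ if
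$$\Delta_A(e)\ge(1-\kappa)\,w(e)\qquad\text{whenever } e\notin A. \tag{1}$$

### C. Greedy Algorithms

The greedy algorithm starts from $S_0=\emptyset$. At step $t$ it chooses an element $s_t$ of largest gain among those addable to $S_{t-1}$, breaking ties arbitrarily, and sets $S_t=S_{t-1}\cup\{s_t\}$. It returns $S=S_k$ once nothing is addable. With $\rho_t=\Delta_{S_{t-1}}(s_t)\ge 0$, we have
$$w(S)=w(\emptyset)+\sum_{t=1}^k\rho_t. \tag{2}$$
The implementation in [4] discards an element on finding that it is not addable. This is the same algorithm, because such an element never becomes addable again.

### D. Approximations

The following lemma is the hybrid argument of [8], [10], [11], with curvature included.

**Lemma II.1.** *Let $W=R_0\supseteq R_1\supseteq\dots\supseteq R_k$, where every element of $R_t$ is addable to $S_t$. Put $d_t=|R_{t-1}\setminus R_t|$. Then*
$$w(W)\le w(\emptyset)+\sum_{t=1}^k(d_t+\kappa)\rho_t .$$
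*In particular, if $p\ge1$ and every $d_t\le p$, then $w(W)\le(p+\kappa)\,w(S)$.*

*Proof.* Fix $t$ and let $X=S_{t-1}\cup R_t$. Each element of $R_{t-1}\setminus R_t$ was a candidate at step $t$, so its gain over any superset of $S_{t-1}$ is at most $\rho_t$. Hence
$$w(S_{t-1}\cup R_{t-1})\le w(X)+d_t\rho_t .$$
Since $R_t$ is disjoint from $S_t$, we have $s_t\notin X$. By (1) and $w(s_t)\ge\rho_t$,
$$w(S_t\cup R_t)\ge w(X)+(1-\kappa)\rho_t .$$
Subtract the second inequality from the first and sum over $t$. Nothing is addable to $S_k$, so $R_k=\emptyset$ and the sum telescopes to
$$w(W)-w(S)\le\sum_{t=1}^k(d_t-1+\kappa)\rho_t .$$
Both claims now follow from (2). ∎

### E. Set Systems on Graphs

Let $G=(V,E)$ be the complete graph on $n\ge3$ vertices, and call a Hamiltonian cycle a **tour**. We use two independence systems on $E$.

- $\mathcal T$ consists of the tours and the unions of vertex-disjoint paths. Paths and isolated vertices can always be joined end to end into a tour, so the maximal members of $\mathcal T$ are the tours.
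- $\mathcal M$ consists of the **2-matchings**, the edge sets in which every degree is at most 2. Their components are paths and cycles. A 2-matching is **perfect** if every degree equals 2.

## III. Problem Formulation

We are given $G$ and a reward $w$ of curvature $\kappa$ on its edges. The quantity to approximate is
$$\mathrm{OPT}=\max\{w(W): W\text{ is a tour of }G\}.$$
An algorithm is an $\alpha$-approximation if it always returns a tour of reward at least $\alpha\cdot\mathrm{OPT}$.

## IV. The Greedy Strategy

The **greedy tour** and the **greedy 2-matching** are the outputs of the greedy algorithm on $\mathcal T$ and on $\mathcal M$.

**Theorem IV.1.** *Let $S$ be the greedy tour or the greedy 2-matching. Then $w(W)\le(2+\kappa)\,w(S)$ for every 2-matching $W$. In particular, the greedy tour is a $\frac1{2+\kappa}$-approximation. Computing $S$ takes $O(n^3)$ oracle calls and $O(n^3)$ other operations.*

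*Proof.* Orient each path and cycle of $W$, so that at most one edge of $W$ leaves each vertex and at most one enters it. Write $\deg_t$ for the degree in $S_t$, and define
$$R_t=\{\,u\to v\in W:\ \deg_t(u)=0\ \text{ and }\ \deg_t(v)\le1\,\}.$$
Then $R_0=W$, and the sets are nested because degrees only grow. An edge of $R_t$ attaches an isolated vertex to a vertex of degree at most 1. It is therefore not in $S_t$, closes no cycle, and creates no vertex of degree 3. So it is addable to $S_t$ in either system.

Step $t$ changes only the degrees of the two ends of $s_t$. Let $x$ be one of them.

- If the degree of $x$ goes from 0 to 1, this can disqualify only the edge of $W$ leaving $x$.
- If it goes from 1 to 2, this can disqualify only the edge of $W$ entering $x$.

Hence $d_t\le2$, and Lemma II.1 gives the bound.

There are at most $n$ steps. In each, the degrees and components of the current set are found in $O(n)$ time. Each of the $O(n^2)$ edges then needs a constant-time addability test and at most one oracle call. ∎

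*Remark IV.2.* Suppose that optimal edges were dropped only when they caused a conflict. If the hybrid contains the path $a,u,b,c,v,d$, in which $ub$ and $cv$ are greedy edges, then choosing $uv$ forces out the three edges $au$, $bc$ and $vd$. The rule above avoids this by giving up an edge as soon as its tail is touched, even if the edge is still usable.

*Remark IV.3.* For additive rewards, the charging amounts to bounding the weight of $u\to v$ by that of the first greedy edge at $u$ plus that of the second greedy edge at $v$. This is a dual solution of the assignment relaxation. That relaxation was already compared with tours in [1], and we claim no priority in the additive case.

## V. The 2-Matching Based Tour

The second algorithm of [4] takes the better of two 2-matchings and opens its cycles. One candidate is the greedy 2-matching, which Theorem IV.1 already covers.

### A. Linear Relaxation

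Let $\tilde w(A)=\sum_{e\in A}w(e)$.

**Lemma V.1.** *If $M$ maximizes $\tilde w$ over the perfect 2-matchings, or over all 2-matchings, then $w(M)\ge(1-\kappa)\,\mathrm{OPT}$.*

*Proof.* An optimal tour $W$ is a perfect 2-matching. Applying (1) to the edges of $M$ one at a time, then the choice of $M$, and then submodularity, we get
$$w(M)\ge(1-\kappa)\tilde w(M)\ge(1-\kappa)\tilde w(W)\ge(1-\kappa)w(W).$$
∎

### B. Breaking the Cycles

Let $M$ be a 2-matching whose shortest cycle has length $\ell$. Number the edges of each cycle arbitrarily. For $1\le i\le\ell$, let $B_i$ consist of the $i$th edge of every cycle.

**Lemma V.2.** *Some $i$ satisfies $w(M\setminus B_i)\ge(1-\frac1\ell)\,w(M)$.*

*Proof.* Let $C_i=B_1\cup\dots\cup B_i$ and $C_0=\emptyset$. The sets $M\setminus B_i$ and $C_i$ have union $M$ and intersection $C_{i-1}$, so
$$w(M)-w(M\setminus B_i)\le w(C_i)-w(C_{i-1}).$$
The $\ell$ right-hand sides sum to $w(C_\ell)-w(\emptyset)\le w(M)$. Hence one of them is at most $w(M)/\ell$. ∎

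### C. The Complete Algorithm

1. Compute the greedy 2-matching and a 2-matching as in Lemma V.1. Let $M$ be the one of larger reward.
2. If $M$ has a cycle, delete the first $B_i$ that satisfies Lemma V.2.
3. Join the remaining paths and isolated vertices into a tour in any way.

**Theorem V.3.** *This algorithm is a $\max\{\frac{2}{3(2+\kappa)},\frac23(1-\kappa)\}$-approximation. It takes $O(n^3)$ oracle calls and $O(n^3)$ other operations.*

*Proof.* By Theorem IV.1 and Lemma V.1, $w(M)\ge\max\{\frac1{2+\kappa},1-\kappa\}\,\mathrm{OPT}$. Step 2 keeps at least $\frac23$ of this reward, since $\ell\ge3$. Step 3 loses nothing, by monotonicity.

For the running time we use the same standard subroutine as [4]: with additive weights, a maximum weight 2-matching, perfect or not, can be found in $O(n^3)$ time [13]. The weights $\tilde w$ take $O(n^2)$ oracle calls, and Theorem IV.1 bounds the cost of the greedy 2-matching. Steps 2 and 3 take $O(n)$ calls and $O(n^2)$ other operations. ∎

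This completes the proof of the main result of [4].

## VI. Extensions

### A. Directed Graphs

In the complete directed graph without loops, let $\mathcal T$ consist of the directed tours and the unions of vertex-disjoint directed paths. Let $\mathcal M$ consist of the arc sets whose in-degrees and out-degrees are all at most 1. The linear relaxation becomes an assignment problem. We obtain the same factors as [4].

**Theorem VI.1.** *On directed graphs, the greedy tour is a $\frac1{3+\kappa}$-approximation, and the algorithm of Section V is a $\max\{\frac1{2(2+\kappa)},\frac12(1-\kappa)\}$-approximation.*

*Proof.* Let $W$ be an optimal directed tour. For $\mathcal T$, let $R_t$ consist of the arcs $u\to v$ of $W$ such that, in $S_t$, the vertex $u$ is isolated and $v$ has in-degree 0. These arcs are addable. A greedy arc $x\to y$ can disqualify only the arcs of $W$ leaving $x$, leaving $y$ and entering $y$. So Lemma II.1 applies with $p=3$.

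For $\mathcal M$, require only that $u$ have out-degree 0 and $v$ have in-degree 0. Now $x\to y$ can disqualify only the arcs leaving $x$ and entering $y$, so Lemma II.1 applies with $p=2$. The proofs of Section V then go through with $\ell\ge2$ in place of $\ell\ge3$. ∎

### B. General $p$-Systems

For real $p\ge1$, an independence system is a **$p$-system** if, within every $A\subseteq E$, the sizes of any two maximal independent subsets differ by a factor of at most $p$. The general bound of [4] also follows from Lemma II.1. Here the classical summation by parts (compare [6], [7]) returns.

**Theorem VI.2.** *On a $p$-system, the greedy solution satisfies $w(W)\le(p+\kappa)\,w(S)$ for every independent set $W$.*

*Proof.* Let $R_t$ consist of all elements of $W$ that are addable to $S_t$. These sets are nested and $R_0=W$. The set $S_t$ is a maximal independent subset of $S_t\cup(W\setminus R_t)$, and $W\setminus R_t$ is independent. Hence $d_1+\dots+d_t=|W\setminus R_t|\le pt$.

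Since $s_{t+1}$ was a candidate at step $t$, submodularity gives $\rho_t\ge\rho_{t+1}$. With $\rho_{k+1}=0$,
$$\sum_{t=1}^k d_t\rho_t=\sum_{t=1}^k|W\setminus R_t|\,(\rho_t-\rho_{t+1})\le p\sum_{t=1}^k t\,(\rho_t-\rho_{t+1})=p\sum_{t=1}^k\rho_t .$$
Lemma II.1 and (2) finish the proof. ∎

*Remark VI.3.* The proof in the arXiv version of [4] uses $w(W\cup S)\ge w(W)+(1-\kappa)w(S)$. This can fail when $W$ and $S$ overlap, for example when $W=S$, $w(S)>0$ and $\kappa<1$. Lemma II.1 avoids the issue because $R_t$ and $S_t$ are always disjoint.

## VII. Tightness of the Greedy Bound

Jawaid and Smith ask in the arXiv version of [4] whether their bounds are tight. We answer this for the greedy tour, using geometrically decreasing weights in the spirit of the matroid examples of [5].

**Theorem VII.1.** *For every $\kappa\in[0,1]$ and integer $L\ge2$, there is an instance of curvature $\kappa$ on which, for some way of breaking ties, the greedy tour satisfies $\mathrm{OPT}\ge(1-\frac1L)(2+\kappa)\,w(S)>0$.*

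*Proof.* Let $N=L^2$ and $a_t=(1-\kappa)^{\lfloor(t-1)/L\rfloor}$, where $0^0=1$. Take $2N+2$ vertices, and let $W$ be the tour $x_1,y_1,x_2,y_2,\dots,x_{N+1},y_{N+1}$. Assign weights as follows:

- for $1\le t\le N$, the edge $s_t=x_tx_{t+1}$ has weight $a_t$;
- for $2\le t\le N$, the edge $x_ty_{t-1}$ has weight $a_t$;
- for $2\le t\le L$, the edge $x_ty_t$ has weight $a_t$;
- for $L<t\le N$, the edge $x_ty_t$ has weight $a_{t-L}$ and is *paired* with $s_{t-L}$.

All other edges have weight 0. The reward is the total weight, except that two paired edges of weight $a$ together earn $(2-\kappa)a$. This function is monotone and submodular, with curvature $\kappa$.

Suppose that $s_1,\dots,s_{j-1}$ have been chosen, where $j\le N$. Then $s_j$ is addable with gain $a_j$, and no later $s_t$ gains more. An addable edge of $W$ with positive weight meets some $x_t$ with $t\ge j$. If it has a partner that is not yet chosen, then $t-L\ge j$ and its gain is $a_{t-L}\le a_j$. Otherwise its gain is $a_t\le a_j$, using $(1-\kappa)a_{t-L}=a_t$ in the paired case.

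So the algorithm may choose $s_1,\dots,s_N$. After that, every addable edge has weight 0, and $w(S)=\sum_{t=1}^Na_t$. The tour $W$ contains no pair, so
$$w(W)=2\sum_{t=2}^{N}a_t+\kappa\sum_{t=1}^{N-L}a_t .$$
The first sum omits only $a_1=1\le w(S)/L$. The second omits only the lightest of the $L$ blocks of $L$ consecutive terms. Both sums are therefore at least $(1-\frac1L)\,w(S)$. ∎

## VIII. Conclusions and Future Directions

The factor $\frac1{2+\kappa}$, for tours and for 2-matchings, rests on one fact about the constraint: an isolated vertex can always be attached to a vertex of degree at most one. Once the optimum is oriented, this fact limits the loss to two edges per step, and the example of Section VII shows that the resulting constant is the right one for the greedy tour.

We have not determined whether the factors in Theorems V.3 and VI.1 are tight. It would also be useful to know which other $p$-systems that are not $p$-extendible admit a local rule dropping at most $p$ elements per step.
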